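# A TWO-POINT PROOF OF CONVERGENCE FOR THE DIRECT ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

This note proves the error bound and iteration count of Wu and Wu for the ellipsoid method on Karmarkar's canonical problem (with $m\geqslant 1$ homogeneous equations, $n\geqslant m+3$ variables and exact arithmetic) by applying the triangle inequality to two feasible points, with no use of volume.

## 0. Introduction

Wu and Wu [1] obtained a convergence rate for the ellipsoid method on the canonical problem of Karmarkar [2]. They estimate the volume of a sublevel set from above by an ellipsoid and from below by the Brunn–Minkowski inequality. The simplest earlier argument we know is the textbook one, associated with Nemirovski and Yudin [3] and presented in [4, Sections 2.1–2.2]. It contracts the whole feasible set towards an optimum and compares volumes to find a point of the contracted set that has been cut off. It then goes back to the step at which this happened, and lets the contraction factor tend to its critical value.

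Here we write down two points which no cut removes. Both stay within distance 1 of the iterate in the current norm, so they are within distance 2 of each other. This inequality is already a bound on the error in terms of the least eigenvalue of the current matrix. Thus we need no volumes of convex bodies, no formula for the volume of an ellipsoid, no search for a discarded point and no limit. The saving lies in this passage from the lemmas to the theorem. Our two lemmas are classical, and the volume proofs need them too. We prove both in full, so that no result from the references is assumed.

The ingredients have precedents. Contraction towards an optimum comes from the textbook proof, and following a point in a changing norm comes from Shor [5]. Thinness along a principal axis is used by Grötschel, Lovász and Schrijver [6]; see also [7, Section 6.3.1]. Closest in spirit is the work of Lee, Sidford and Wong [8], who pass from small width to small objective error for a different cutting plane method.

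## 1. The Canonical Problem and Its Reduction

Let $\bar e\in\mathbb R^n$ be the vector of ones. Karmarkar's problem is

$$(\overline P)\qquad \min\{\bar c^T\bar x\mid \bar x\in\overline R\},\qquad \overline R=\{\bar x\mid \overline A\bar x=0,\ \bar e^T\bar x=n,\ \bar x\geqslant0\}.$$

ASSUMPTIONS.

(1) The objective takes more than one value on $\overline R$.

(2) $\overline A$ is an $m\times n$ integer matrix of rank $m\geqslant1$, and $\overline A\bar e=0$.

(3) $N:=n-m-1\geqslant2$.

This is the setting of [1]. Assumption (3) is implicit there, since the algorithm divides by $N^2-1$.

We use the reduction in [1], where it is credited to Lovász. The subspace $\{\bar x\mid\overline A\bar x=0,\ \bar e^T\bar x=0\}$ has dimension $N$. Take an orthonormal basis of it as the columns of a matrix $A$, denote the rows of $A$ by $a_1^T,\dots,a_n^T$, and put $c=A^T\bar c$. Up to an additive constant in the objective, the substitution $\bar x=\bar e+Ax$ turns $(\overline P)$ into

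$$(P)\qquad \min\{c^Tx\mid x\in R\},\qquad R=\{x\in\mathbb R^N\mid a_i^Tx\geqslant-1,\ i=1,\dots,n\}.$$

Let $x^*$ be an optimal point of $(P)$, and write

$$l^*=c^Tx^*,\qquad \Delta=\max_i\bar c_i-\min_i\bar c_i,\qquad \rho=\sqrt{n(n-1)}.$$

Assumption (1) gives $c\neq0$ and $\Delta>0$.

## 2. The Ellipsoid Iteration for Problem (P)

ALGORITHM.

Step 1. Start from $t=1$, $x_1=0$ and $Q_1=\rho^2I$.

Step 2. If $x_t\in R$, take $d=c$. Otherwise take $d=-a_i$ for any $i$ with $a_i^Tx_t<-1$.

Step 3. With $b=Q_td/\sqrt{d^TQ_td}$, put

$$x_{t+1}=x_t-\frac{b}{N+1},\qquad Q_{t+1}=\frac{N^2}{N^2-1}\Big(Q_t-\frac{2}{N+1}\,bb^T\Big).$$

Increase $t$ by one and repeat from Step 2.

In both cases $d\neq0$, and Lemma 2 below shows that every $Q_t$ is positive definite. Hence the iteration is well defined. Since $x_1\in R$, so is the error

$$\varepsilon_k=\min\{c^Tx_t-l^*\mid x_t\in R,\ t\leqslant k\},\qquad k\geqslant1.$$

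## 3. The Main Theorem and Two Lemmas

MAIN THEOREM. *Under the assumptions of Section 1, for every $k\geqslant1$,*

$$\varepsilon_k\leqslant n(n-1)\,\Delta\,\exp\Big(-\frac{k}{2(n-m)^2}\Big).$$

*If moreover $k\geqslant2(n-m)^2\,[L(\overline A)+\ln n+\ln\Delta]$, then $\varepsilon_k\leqslant2^{-L(\overline A)}$.*

Here the encoding length $L(\overline A)$ is the sum of $1+\lceil\log_2(|q|+1)\rceil$ over the entries $q$ of $\overline A$. We write $\|u\|$ for the Euclidean norm and $\|u\|_t=\sqrt{u^TQ_t^{-1}u}$.

LEMMA 1. *Every $x\in R$ satisfies $\|x\|\leqslant\rho$ and $c^Tx-l^*\leqslant n\Delta$. Every $x$ with $\|x\|\leqslant n/\rho$ lies in $R$.*

PROOF: For $x\in R$, the vector $\bar x=\bar e+Ax$ has nonnegative entries with sum $n$. So $n+\|x\|^2=\|\bar x\|^2\leqslant n^2$, and $\bar c^T\bar x$ lies between $n\min_i\bar c_i$ and $n\max_i\bar c_i$. This gives the first assertion.

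The matrix $(A,\ \bar e/\sqrt n)$ has orthonormal columns, so its rows have length at most 1. Thus $\|a_i\|\leqslant\sqrt{1-1/n}=\rho/n$, and the second assertion follows by Cauchy–Schwarz. $\square$

LEMMA 2. *If $Q_t$ is positive definite, then so is $Q_{t+1}$, and*

(a) $\det Q_{t+1}\leqslant e^{-1/(N+1)}\det Q_t$;

(b) *if $\|x_t-y\|_t\leqslant1$ and $d^Ty\leqslant d^Tx_t$, then $\|x_{t+1}-y\|_{t+1}\leqslant1$.*

PROOF: Since $\|b\|_t=1$, we can take $b$ as the first column of a square matrix $B$ whose columns are orthonormal for the inner product $u^TQ_t^{-1}w$. Then $Q_t=BB^T$, and Step 3 reads

$$Q_{t+1}=BDB^T,\qquad D=\operatorname{diag}\Big(\frac{N^2}{(N+1)^2},\ \frac{N^2}{N^2-1},\ \dots,\ \frac{N^2}{N^2-1}\Big).$$

So $Q_{t+1}$ is positive definite, and $1+s\leqslant e^s$ gives (a):

$$\det D=\Big(1-\frac1{N+1}\Big)^2\Big(1+\frac1{N^2-1}\Big)^{N-1}\leqslant\exp\Big(-\frac2{N+1}+\frac1{N+1}\Big).$$

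For (b), write $x_t-y=Bz$. Then $\|z\|\leqslant1$ and

$$z_1=b^TQ_t^{-1}(x_t-y)=\frac{d^T(x_t-y)}{\sqrt{d^TQ_td}}\in[0,1].$$

Replacing $x_t$ by $x_{t+1}$ lowers $z_1$ by $1/(N+1)$ and leaves the other coordinates unchanged. Hence

$$\begin{aligned}N^2\|x_{t+1}-y\|_{t+1}^2&=\big((N+1)z_1-1\big)^2+(N^2-1)\big(\|z\|^2-z_1^2\big)\\&\leqslant N^2-2(N+1)z_1(1-z_1)\leqslant N^2.\qquad\square\end{aligned}$$

PROOF OF THE MAIN THEOREM: Let $\mu$ be the least eigenvalue of $Q_{k+1}$, and let $v$ be a corresponding eigenvector with $\|v\|=n/\rho$. Put $\lambda=\varepsilon_k/(n\Delta)$ and consider the two points

$$y_\pm=(1-\lambda)x^*\pm\lambda v.$$

By Lemma 1 we have $0\leqslant\lambda\leqslant1$ and $\pm v\in R$. Hence $y_\pm\in R$, and the same lemma gives

$$\|x_1-y_\pm\|_1=\|y_\pm\|/\rho\leqslant1,\qquad c^Ty_\pm\leqslant l^*+\lambda n\Delta=l^*+\varepsilon_k.$$

At each step $t\leqslant k$ we have $d^Ty_\pm\leqslant d^Tx_t$. Indeed, if $x_t\in R$ then $c^Ty_\pm\leqslant l^*+\varepsilon_k\leqslant c^Tx_t$, and otherwise $-a_i^Ty_\pm\leqslant1<-a_i^Tx_t$. So $k$ applications of Lemma 2(b) give $\|x_{k+1}-y_\pm\|_{k+1}\leqslant1$. By the triangle inequality,

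$$2\geqslant\|y_+-y_-\|_{k+1}=\frac{2\lambda\|v\|}{\sqrt\mu}=\frac{2\varepsilon_k}{\rho\Delta\sqrt\mu}.$$

Lemma 2(a) gives $\mu^N\leqslant\det Q_{k+1}\leqslant\rho^{2N}e^{-k/(N+1)}$. Therefore

$$\varepsilon_k\leqslant\rho\Delta\sqrt\mu\leqslant n(n-1)\,\Delta\,\exp\Big(-\frac{k}{2N(N+1)}\Big).\tag{1}$$

Since $N(N+1)<(n-m)^2$, the first assertion follows.

For $k$ as in the second assertion, the first gives $\varepsilon_k\leqslant(n-1)e^{-L}$, where $L=L(\overline A)\geqslant n\geqslant4$. By Bernoulli's inequality,

$$(e/2)^L\geqslant(4/3)^4(4/3)^{n-4}\geqslant3\Big(1+\frac{n-4}{3}\Big)=n-1.$$

Thus $\varepsilon_k\leqslant2^{-L}$. $\square$

REMARK. The first inequality in (1) is an error bound that can be computed during the run without knowing $l^*$. Comparing volumes, with the same inscribed ball, gives only the weaker bound in which $\mu$ is replaced by the geometric mean of the eigenvalues of $Q_{k+1}$.
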